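# The Time Needed to Exclude a Set against Bounded Recall

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lehrer and Solan proved that, in a repeated game with vector payoffs, a closed set with no convex approachable subset is excludable against bounded-recall strategies. We determine how long exclusion takes when such a set is not excludable in Blackwell's sense. Suppose that player 1 has $b\ge2$ actions and recall $k$, and uses no positive probability below $\delta$. Fix a small margin and an error probability. For large $k$ and small $\delta$, the optimal number of stages is a power of $1/\delta$ whose exponent is $b^k$, up to a factor polynomial in $k$. The lower bound holds even if player 2 knows the strategy he faces. The base $b$ does not involve player 2's actions, although player 1 remembers them. We also give an example in which the base rises to at least the number of action pairs whenever player 2 keeps all his probabilities bounded away from zero.

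## 1 Introduction

Blackwell (1956) extended the minmax theorem to repeated games whose payoffs are vectors. In his theory player 1 tries to bring the average payoff close to a target set. Player 2 *excludes* the set if he keeps the average away from it at all late stages. Every closed convex set is either approachable or excludable, but a non-convex set may be neither. Hou (1971) and Spinat (2002) characterized the approachable sets in general.

Lehrer and Solan (2006, 2009) showed that the alternative is restored when player 1 has bounded recall. If a closed set contains a convex approachable set, player 1 can approach each of its neighborhoods. If it does not, player 2 can exclude it against all bounded-recall strategies.

In the latter result, the stage from which the average stays away from the set depends on the strategy of player 1, and no estimate of it is given. Lehrer and Solan (2006, Section 2.3) raise the problem of controlling this stage by the size of the memory. We know of no later estimate.

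Here we give nearly matching lower and upper bounds. They apply to every closed set for which their theorem adds to Blackwell's notion, that is, every closed set that is not excludable and has no convex approachable subset. Let $I$ and $J$ be the action sets. Suppose that player 1 has recall $k$ and that all his positive probabilities are at least $\delta$. For a small fixed margin, a fixed error probability, large $k$ and small $\delta$, the optimal exclusion time $N$ satisfies
$$
\frac{|I|^k}{k^{C}}\ \le\ \frac{\log N}{\log(1/\delta)}\ \le\ Ck\,|I|^k .
$$
Thus exclusion takes a time that is doubly exponential in the recall, and the dependence on $\delta$ cannot be removed.

A strategy with recall $k$ has $|I\times J|^k$ memories, so one might expect this number to be the exponent. We give an example in which it is indeed a lower bound, up to a polynomial factor, if player 2 keeps all his probabilities bounded away from zero. His own randomization then serves as storage for his opponent. To reach the base $|I|$, player 2 draws a few random words of length $O(k)$ and plays only concatenations of them. These words are too long for player 1 to predict, and too few to give him much additional memory.

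Several ingredients come from earlier work. The peeling argument in Lemma 1 is a variant of those of Hou (1971), Spinat (2002) and Telgarsky (2011). Our delay mechanism is a randomized combination lock (Moore, 1956). Such locks are a familiar obstacle to learning against automata (see Fortnow and Whang, 1994, and Freund et al., 1995), although in our lower bound player 2 has nothing to learn. The use of actions as storage is standard in the study of bounded recall (Lehrer, 1988, Peretz, 2012), as is the use of a random word against a small memory (Ben-Porath, 1993, Neyman, 1997). From Lehrer and Solan (2006) we take the ideas of mixing long stretches of stationary play, and of keeping a plan until a test rejects it.

We do not know the exact polynomial factor in the exponent. When player 2 does not know $k$, we obtain every base larger than $|I|$, and we do not know whether a single strategy attains $|I|$ itself.

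## 2 The Model and the Main Results

### 2.1 Repeated games with vector payoffs

The players have finite action sets $I$ and $J$, with $b=|I|\ge2$, and they observe past actions. The pair $(i,j)$ yields the payoff $m_{i,j}\in\mathbb R^d$. We write $m_{p,q}$ for the extension to mixed actions, $\bar x_n$ for the average payoff of the first $n$ stages, and
$$X=\operatorname{conv}\{m_{i,j}\},\qquad H(q)=\{m_{p,q}:p\in\Delta(I)\}.$$
Distances are Euclidean, target sets are nonempty, and logarithms are in base 2. We describe strategies of player 2 using private randomization, as Kuhn's theorem allows.

**Definition 1 (Blackwell, 1956)** A set $F$ is *approachable* if player 1 has a strategy $\sigma$ such that
$$\forall \varepsilon,\eta>0\ \ \exists N\ \ \forall\tau:\quad \mathbf P_{\sigma,\tau}\Big(\sup_{n\ge N}d(\bar x_n,F)\ge\varepsilon\Big)<\eta .$$
It is *excludable* if player 2 has a strategy $\tau$ such that
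$$\exists\varepsilon>0\ \ \forall\eta>0\ \ \exists N\ \ \forall\sigma:\quad \mathbf P_{\sigma,\tau}\Big(\inf_{n\ge N}d(\bar x_n,F)<\varepsilon\Big)<\eta .$$

We use Blackwell's theorem that a closed convex set is approachable if and only if it meets $H(q)$ for every $q\in\Delta(J)$. We also use Azuma's inequality: a real martingale that starts at 0 and has increments bounded by $c_1,\dots,c_n$ exceeds $x>0$ at time $n$ with probability at most $\exp(-x^2/(2\sum_t c_t^2))$. For vector martingales we apply it to each coordinate.

### 2.2 Bounded recall and the exclusion time

A *$k$-recall strategy* of player 1 consists of a function $\sigma:(I\times J)^k\to\Delta(I)$ and an initial memory in $(I\times J)^k$. At each stage the function is applied to the last $k$ action pairs, with the initial memory standing for the play before stage 1.

For $0<\delta\le\frac12$, let $\mathcal S(k,\delta)$ be the set of $k$-recall strategies in which every probability is either 0 or at least $\delta$. Every bounded-recall strategy belongs to $\mathcal S(k,\delta)$ for all large $k$ and small $\delta$.

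**Definition 2** Fix a set $F$, a margin $\varepsilon>0$ and an error probability $\eta\in(0,1)$. The *exclusion time* $N_\tau(k,\delta)$ of a strategy $\tau$ is the least $N$ such that
$$\mathbf P_{\sigma,\tau}\Big(\inf_{n\ge N}d(\bar x_n,F)<\varepsilon\Big)\le\eta\qquad\forall\sigma\in\mathcal S(k,\delta).$$
It is infinite if there is no such $N$. The *optimal exclusion time* is $N(k,\delta)=\min_\tau N_\tau(k,\delta)$.

The following example is due to Blackwell (1956) when $|J|=2$.

**Example 1** Let $I=\{0,1\}$, let $J$ be a finite subset of $[0,1]$ that contains 0 and 1, and let $m_{i,j}=(i,ij)$. Put
$$F=\big(\{\tfrac12\}\times[0,\tfrac14]\big)\cup\big(\{1\}\times[\tfrac14,1]\big).$$
The first segment misses $H(1)$ and the second misses $H(0)$. Hence $F$ has no convex approachable subset.

Suppose that player 1 plays 1 for $n$ stages and 0 afterwards. Then $\bar x_n=(1,y)$ and $\bar x_{2n}=(\frac12,\frac y2)$ for some $y\in[0,1]$. One of these points lies in $F$, so $F$ is not excludable.

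### 2.3 The Main Results

We begin with the lower bound.

**Proposition 1** *Let $F$ be a closed set that is not excludable, let $\varepsilon>0$, and let $\eta\in(0,1)$. There are $k_0$ and $\delta_0>0$ such that for all $k\ge k_0$ and $\delta\le\delta_0$, some $\sigma\in\mathcal S(k,\delta)$ satisfies*
$$\mathbf P_{\sigma,\tau}\Big(d(\bar x_n,F)<\varepsilon\ \text{ for some } n\ge\delta^{-b^k/k^{C}}\Big)>\eta\qquad\forall\tau,$$
*where $C=9\log b$. The strategy $\sigma$ depends only on player 1's own past actions.*

The upper bound has two versions, according to whether player 2 knows the recall. In neither does he need to know $\delta$ or $\eta$.

**Proposition 2** *Let $F$ be a closed set with no convex approachable subset. There are a margin $\varepsilon>0$ and a constant $C$, depending only on the game and on $F$, for which the following hold.*

*(i) For every $k$ there is a strategy $\tau$ such that, for all $\delta$ and $\eta$,*
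$$N_\tau(k,\delta)\le(2/\eta)^C\,\delta^{-Ckb^k}.$$

*(ii) For every $a>b$ there are a strategy $\tau$ and a constant $C_a$ such that, for all $k$, $\delta$ and $\eta$,*
$$\log N_\tau(k,\delta)\le C_a\big(Q\log Q+\log(2/\eta)\big),\qquad\text{where }Q=a^k\log(1/\delta).$$

Together they classify all closed sets by their exclusion time.

**Corollary 1** *Let $F$ be closed. Fix a sufficiently small margin $\varepsilon>0$ and any $\eta\in(0,1)$. Then, for all large $k$ and small $\delta$:*

- *If $F$ is excludable, $N(k,\delta)$ is bounded independently of $k$ and $\delta$.*
- *If $F$ contains a convex approachable set, $N(k,\delta)=\infty$.*
- *In the remaining case, with $C$ independent of $k$ and $\delta$,*
$$\frac{b^k}{k^C}\le\frac{\log N(k,\delta)}{\log(1/\delta)}\le Ckb^k,
\qquad\text{and}\qquad
\inf_\tau\ \limsup_{k\to\infty}\big(\log N_\tau(k,\delta)\big)^{1/k}=b .$$

**Proof.** The first case follows from Definition 1. In the second case some bounded-recall strategy approaches the $\varepsilon/2$-neighborhood of $F$ (Lehrer and Solan, 2009). The third case follows from Propositions 1 and 2, since decreasing the margin does not increase the exclusion time. ∎

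**Remark 1** Let $\delta\to0$ in Proposition 1, with $k$ fixed. This shows that a positive margin, with an exclusion time that depends on $k$ and $\eta$ alone, is possible for all $k$ only if $F$ is excludable. This is the reason for including $\delta$ in Definition 2.

Call $\tau$ *uniformly mixed* if there is $\gamma>0$ such that it plays every action with probability at least $\gamma$ after every history. Such strategies cannot in general attain the base $b$.

**Proposition 3** *Consider the game and the set of Example 1, where $b=2$. Let $\varepsilon>0$ and $\eta\in(0,1)$. For all large $k$ and small $\delta$, every uniformly mixed strategy $\tau$ satisfies*
$$\frac{\log N_\tau(k,\delta)}{\log(1/\delta)}\ge\frac{(2|J|)^k}{k^{C}},$$
*where $C$ depends only on $|J|$.*

## 3 The Exclusion Time

In Sections 3.1 and 3.2 we rescale the payoffs so that $X$ has diameter at most 1.

### 3.1 The lower bound

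This subsection proves Proposition 1. We first show that a non-excludable set can be nearly reached in a bounded number of moves, each of which holds one mixed action for a fixed fraction of the elapsed time. We then construct a strategy that guesses such moves on a very long time scale.

Assume, as we may, that $\varepsilon\le1$, and put $h=\varepsilon^2/48$. Choose a finite set $\Pi\subset\Delta(I)$, whose size is a power of 2, such that every $p\in\Delta(I)$ has a $p'\in\Pi$ with $\max_q\|m_{p,q}-m_{p',q}\|\le h$. Call $x'\in X$ a *$p$-successor* of $x\in X$ if
$$\|x'-(1-\alpha)x-\alpha m_{p,q}\|\le h^2\quad\text{for some }q\in\Delta(J),\ \alpha\in[h/3,h].$$

**Lemma 1** *If $F$ is not excludable, there are an integer $T$ and a function $\operatorname{rk}:X\to\{0,\dots,T\}$ with two properties. First, $\operatorname{rk}(x)=0$ if and only if $d(x,F)<\varepsilon$. Second, if $\operatorname{rk}(x)>0$, there is $p(x)\in\Pi$ such that every $p(x)$-successor of $x$ has a smaller rank.*

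**Proof.** Let $G_0=\{x\in X:d(x,F)\ge\varepsilon\}$. Let $G_{t+1}$ consist of the points of $G_t$ that have a $p$-successor in $G_t$ for every $p\in\Pi$. These sets are compact and decreasing. If some $G_T$ is empty, then $\operatorname{rk}(x)=\min\{t:x\notin G_t\}$ has both properties.

Otherwise $G=\bigcap_tG_t$ is nonempty, and by compactness each of its points has a $p$-successor in $G$ for every $p\in\Pi$. We show that $F$ is then excludable.

Let $z\in X$, and let $y$ be a point of $G$ nearest to $z$. Given $p\in\Pi$, take a $p$-successor $y'\in G$ of $y$, with parameters $q$ and $\alpha$. Since $\|z-y'\|\ge\|z-y\|$,
$$2\langle z-y,y'-y\rangle\le\|y'-y\|^2\le4h^2 .$$
Hence $\alpha\langle z-y,m_{p,q}-y\rangle\le3h^2$, and so $\langle z-y,m_{p,q}-y\rangle\le9h$. By the choice of $\Pi$ and the minmax theorem, there is $q(z)$ with
$$\langle z-y,m_{p,q(z)}-y\rangle\le10h\qquad\forall p\in\Delta(I).$$

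Let player 2 play $q(\bar x_n)$ at stage $n+1$, and put $d_n=d(\bar x_n,G)$. Expanding the squared distance from $\bar x_{n+1}$ to the point of $G$ nearest to $\bar x_n$ gives
$$(n+1)^2d_{n+1}^2\le n^2d_n^2+2n(10h+\xi_{n+1})+1,$$
where the $\xi_t$ are martingale differences bounded by 1. Therefore
$$d_n^2\le10h+\frac1n+\frac2{n^2}\sum_{t<n}t\,\xi_{t+1}.$$
The last term exceeds $h$ with probability at most $e^{-h^2n/8}$. Let $N\ge1/h$. Whatever player 1 does, outside an event of probability $\sum_{n\ge N}e^{-h^2n/8}$ we have $d_n\le\sqrt{12h}=\varepsilon/2$ for all $n\ge N$. Then $d(\bar x_n,F)\ge\varepsilon/2$ for all $n\ge N$, so $F$ is excludable, a contradiction. ∎

Player 1 will keep a counter in his own actions. If he had to see the whole old value while writing the new one, he could count only to about $b^{k/2}$. The next lemma avoids this loss.

**Lemma 2** *Let $w^1<w^2<\cdots$ be distinct words of length $B$, in lexicographic order. Let $\pi_s$ be the first position at which $w^s$ and $w^{s+1}$ differ. For each $t\in\{0,\dots,B-1\}$, the index $s$ is determined by $\pi_s$, the first $t$ symbols of $w^{s+1}$, and the last $B-t$ symbols of $w^s$.*

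**Proof.** If $t<\pi_s$, the two pieces together form $w^s$. If $t\ge\pi_s$, then $w^{s+1}$ is the first word of the list that begins with the given $t$ symbols. ∎

**Proof of Proposition 1:** Take $T$, $\operatorname{rk}$ and $p(\cdot)$ from Lemma 1, and define $p(x)\in\Pi$ arbitrarily when $\operatorname{rk}(x)=0$. Put $c=he^{-2^{T+2}}/(8|\Pi|)$, and choose $R$ such that
$$(1-c^{T+1})^R<(1-\eta)/2. \tag{1}$$
These constants do not depend on $k$ or $\delta$.

**Step 1: Blocks.** Name two actions of player 1 by 0 and 1, and let $\ell=\lceil\log(4k)\rceil$. Player 1 plays in *blocks*. Blocks are grouped into *epochs*, and $T+1$ epochs form a *round*. Epochs are numbered cyclically from 1 to $R(T+1)$, so rounds are numbered cyclically from 1 to $R$.

A block consists of a header of length $A$ and a body of length $B=k-2A$. The header begins with $1\,0^\ell\,1$. It continues with data bits, each written as $01$ or $10$, and it ends with 1. The data are, in this order,

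- a one-bit *flag*;
- the number of the epoch;
- a *label* $p\in\Pi$;
- a *pointer* in $\{0,\dots,k\}$, written with $\ell$ bits.

Thus $A\le4\ell$ for large $k$.

Let $w^1<w^2<\cdots$ list the words in $I^B$ that do not contain $0^\ell$. Their number is at least $b^B(1-kb^{-\ell})\ge\frac34b^B$. Put $D=\lceil b^B/2\rceil$. For large $k$ the list contains at least $D+R$ words, and
$$D\ge\tfrac12\,b^{k-8\ell}\ge b^k/k^{9\log b}. \tag{2}$$

A block of *level 0* has flag 0 and pointer 0. In its body player 1 plays the label $p$, except that he plays 1 after $\ell-1$ consecutive zeros. A block of *level $s\ge1$* has flag 1, pointer $\pi_{s-1}$ and body $w^s$, where $\pi_0=0$.

**Step 2: The strategy.** An epoch begins with a block of level 0. Its label is drawn uniformly from $\Pi$ and is kept throughout the epoch. In round $\rho$, a block of level $s<D+\rho$ is followed by a block of level $s+1$ with probability $\delta$, and by a block of level 0 otherwise. A block of level $D+\rho$ ends the epoch.

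We check that the next mixed action is a function of player 1's last $k=2A+B$ actions. The word $0^\ell$ occurs only at its designated place in each header, and the memory always contains a complete occurrence. So the memory determines the position within the block.

While a header is being written, the memory contains the whole previous block and the part of the header already written. These determine the law of the next symbol. That symbol is deterministic, or is a toss with probabilities $\delta$ and $1-\delta$ for the flag, or is a fair toss for a bit of a new label.

Suppose now that $t<B$ symbols of a body have been written. The memory contains the current header, these $t$ symbols, and the last $B-t$ symbols of the previous body. If the flag is 0, the label and the last $\ell-1$ actions determine the mixed action. If the flag is 1 and the pointer is 0, the body is $w^1$. In the remaining case Lemma 2 identifies the level, and hence the next symbol.

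As the initial memory take the last $k$ actions of a completed epoch with number $R(T+1)$, paired with arbitrary actions of player 2. On memories that never occur, play 1. If $\delta\le\frac12$ is at most the smallest positive probability used in $\Pi$, this defines a strategy $\sigma\in\mathcal S(k,\delta)$.

**Step 3: Negligible events.** Fix $\tau$, and consider the first $R$ rounds. Put $\mu_\rho=\delta^{-(D+\rho)}$ and $S_\rho=(A+B)\mu_\rho$. For an epoch of round $\rho$, let $\Gamma$ be its number of blocks of level 0, and let $\Gamma'$ be its number of other blocks.

Given the play before the epoch, the label is uniform, and $\Gamma$ is independent of it and geometric with mean $\mu_\rho$. By Wald's identity, $\mathbf E\Gamma'\le(\delta+\delta^2+\cdots)\mu_\rho\le2\delta\mu_\rho$.

Let $p_t$ be player 1's mixed action at stage $t$. The process $M_n=\sum_{t\le n}(m_{i_t,j_t}-m_{p_t,j_t})$ is a martingale. Let $\mathcal E$ be the event that the following three conditions hold.

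(a) For every $\rho\le R$, every epoch of round $\rho$ has $\Gamma'\le\sqrt\delta\,\mu_\rho$.

(b) For every $\rho\le R$, at most $S_\rho$ stages precede round $\rho$.

(c) $\|M_n\|\le h^2n/4$ for every $n\ge1/\delta$.

The expected number of stages before round $\rho$ is at most $2R(T+1)\delta S_\rho$. Apply Markov's inequality to (a) and (b), and Azuma's inequality to (c). We obtain $\mathbf P(\mathcal E)\to1$ as $\delta\to0$, uniformly in $k$ and $\tau$.

**Step 4: Lucky rounds.** Call round $\rho$ *lucky* if its epochs meet the following requirements.

- The first epoch has $\Gamma\in[\mu_\rho,2\mu_\rho]$.
- If a later epoch starts immediately after a stage $n\in[S_\rho,2^{T+2}S_\rho]$, then its label is $p(\bar x_n)$ and $(A+B)\Gamma\in[hn/2,\,3hn/4]$. Nothing is required if $n$ is outside this range.

Each requirement asks that $\Gamma/\mu_\rho$ lie in a given subinterval of $[0,2^{T+2}]$ of length at least $h/4$. As $\mu_\rho\to\infty$, the distribution function of $\Gamma/\mu_\rho$ converges uniformly to that of the exponential law, and $\mu_\rho\ge1/\delta$. So, for small $\delta$, each requirement is met with conditional probability at least $c$, given the earlier play.

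By (1) and Step 3, for small $\delta$ there is probability greater than $\eta$ that $\mathcal E$ holds and some round is lucky.

**Step 5: A lucky round comes close to $F$.** Take $k$ so large and $\delta$ so small that
$$\sqrt\delta+\frac A{A+B}+\frac1\ell\le\frac{h^2}2 .$$
Suppose that $\mathcal E$ holds and that round $\rho$ is lucky. Let $n_0<\dots<n_T$ be the stages at which its epochs end. By (a) and (b), $n_0\in[S_\rho,4S_\rho]$.

Suppose that $n=n_i\in[S_\rho,2^{i+2}S_\rho]$ for some $i<T$. The next epoch has label $p=p(\bar x_n)$. Its length $L$ satisfies
$$hn/2\le L\le(3h/4+\sqrt\delta)\,n\le hn .$$
Hence $n_{i+1}\le2^{i+3}S_\rho$, so the supposition holds for every $i<T$, by induction. Also $\alpha=L/(n+L)\in[h/3,h]$.

Within this epoch, $p_t\ne p$ only in blocks of positive level, in headers, and after $\ell-1$ consecutive zeros. The number of such stages is at most
$$\sqrt\delta\,n+\Big(\frac A{A+B}+\frac1\ell\Big)L\le\frac{h^2n}2 .$$
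Let $q$ be the empirical distribution of player 2's actions in the epoch. By (c),
$$\|(n+L)\bar x_{n+L}-n\bar x_n-Lm_{p,q}\|\le\frac{h^2n}2+\|M_{n+L}\|+\|M_n\|\le h^2(n+L).$$
Thus $\bar x_{n_{i+1}}$ is a $p(\bar x_{n_i})$-successor of $\bar x_{n_i}$.

By Lemma 1, one of the points $\bar x_{n_0},\dots,\bar x_{n_T}$ has rank 0. Since $n_0\ge\delta^{-D}$, the proposition follows from (2). ∎

### 3.2 The upper bound

This subsection proves Proposition 2. We need three lemmas. The first reduces the assumption on $F$ to finitely many mixed actions.

**Lemma 3** *Let $F$ be closed, with no convex approachable subset. There are $\varepsilon\in(0,1)$, mixed actions $q_1,\dots,q_r$ with $r\ge2$, and a finite set $\Lambda$ of strictly positive probability vectors on $\{1,\dots,r\}$, with the following property. If $x_1,\dots,x_r\in X$ satisfy $d(x_l,H(q_l))\le2\varepsilon$ for all $l$, then $d(\sum_l\lambda_lx_l,F)\ge4\varepsilon$ for some $\lambda\in\Lambda$.*

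**Proof.** For $\varepsilon=1/t$, take $\{q_l\}$ and $\Lambda$ to be $\varepsilon$-dense, in the $\ell_1$ norm, in their respective simplices. If the property fails, the convex hull $K_t$ of the offending points is contained in the $5/t$-neighborhood of $F$. Moreover, its distance from each $H(q)$ is at most $3/t$.

If the property fails for every $t\ge2$, a subsequence of $(K_t)$ converges in the Hausdorff metric. The limit is a compact convex subset of $F$ that meets every $H(q)$. By Blackwell's theorem it is approachable, a contradiction. ∎

Fix these data, and let $\lambda_*>0$ be the smallest coordinate of a vector in $\Lambda$.

**Lemma 4** *There is a positive integer $C_1$, depending only on the game and on $F$, with the following property. Let $\sigma$ have recall $k$, and let $L\ge C_1k$. For each $l$ draw a word $v_l\in J^L$ whose symbols are independent with law $q_l$. Let $g_l(u)$ be the expected average payoff over $L$ stages when $\sigma$ starts from the memory $u$ and player 2 plays $v_l$. Then, with probability at least $\frac12$,*
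$$d\big(g_l(u),H(q_l)\big)\le\varepsilon\qquad\forall l,\ \forall u\in(I\times J)^k. \tag{3}$$

**Proof.** Fix $l$ and $u$, and put $Y=\frac1L\sum_{t\le L}(m_{i_t,j_t}-m_{i_t,q_l})$. Under the joint law of the word and the play, the summands are martingale differences. Hence $\mathbf P(\|Y\|>\varepsilon/2)\le2d\,e^{-\varepsilon^2L/(8d)}$. Since $H(q_l)$ is convex,
$$d\big(g_l(u),H(q_l)\big)\le\mathbf E\big(\|Y\|\mid v_l\big)\le\varepsilon/2+\mathbf P\big(\|Y\|>\varepsilon/2\mid v_l\big).$$
By Markov's inequality and a union bound, (3) fails with probability at most $r\,|I\times J|^k\,(4d/\varepsilon)\,e^{-\varepsilon^2L/(8d)}$. This is at most $\frac12$ if $C_1$ is large. ∎

The third lemma is a standard estimate for Markov chains. We include the proof because the dependence on the hitting time matters.

**Lemma 5** *Let $(Z_n)_{n\ge0}$ be a finite Markov chain with payoffs $g_n\in X$, such that the law of $(g_{n+1},Z_{n+1})$ given the past depends only on $Z_n$. Choose one state, called an anchor, in each recurrent class. Suppose that from every state an anchor is reached in expected time at most $T$, where $T\ge1$. Let $y_E$ be the stationary mean payoff of the recurrent class $E$.*

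*(i) On each class $E$ there is a function $f$ with $\|f\|\le T$ and $\mathbf E_zg_1-y_E=f(z)-\mathbf E_zf(Z_1)$.*

*(ii) Let $y=y_E$ for the class $E$ that the chain enters, and let $\bar g_n$ be the average of $g_1,\dots,g_n$. Then, for every $N\ge1$,*
$$\mathbf E\sup_{n\ge N}\|\bar g_n-y\|\le31\,T/\sqrt N .$$

**Proof.** Let $\nu\ge0$ be the first time at which the chain is at an anchor, and put $f(z)=\mathbf E_z\sum_{n=1}^\nu(g_n-y_E)$. Away from the anchor, the identity in (i) follows by conditioning on the first step. At the anchor it says that the expected sum of $g_n-y_E$ over one excursion is zero. This is the usual formula for the stationary mean.

For (ii), let $M_n=\sum_{\nu<t\le n}\big(g_t-y+f(Z_t)-f(Z_{t-1})\big)$. By (i) this is a martingale with increments of norm at most $3T$, and
$$n\|\bar g_n-y\|\le\nu+T+\|M_n\|.$$
Doob's $L^2$ inequality gives $\mathbf E\max_{t\le n}\|M_t\|\le6T\sqrt n$. Splitting the range $n\ge N$ into dyadic intervals, we bound the expectation in (ii) by
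$$\frac{2T}N+\sum_{i\ge0}\frac{6T\sqrt{2^{i+1}N}}{2^iN}\le\frac{31\,T}{\sqrt N}.\qquad∎$$

**Proof of Proposition 2:** Both parts use one construction, with different choices of word lengths $L_1\le L_2\le\cdots$.

**Step 1: The strategy.** Player 2 plays in phases $\kappa=1,2,\dots$. At the start of phase $\kappa$ he draws, independently,

- words $v_1,\dots,v_r$ of length $L_\kappa$, as in Lemma 4;
- a vector $\lambda$, uniformly from $\Lambda$;
- a threshold $\vartheta$, uniformly from $[2\varepsilon,3\varepsilon]$.

The phase consists of blocks of $L_\kappa$ stages. Player 2 keeps a *mode* $l\in\{1,\dots,r\}$, which is initially 1. In each block he plays $v_l$ with probability $1-\varepsilon$, and a uniformly chosen one of the $r$ words with probability $\varepsilon$. After each block, with probability $2^{-\kappa}$, he redraws the mode according to $\lambda$.

Let $\bar g_n$ be the average payoff in the first $n$ blocks of the phase. The phase ends at the first $n\ge16^\kappa$ for which $d(\bar g_n,F)\le\vartheta$. If there is no such $n$, it lasts forever.

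**Step 2: Few memories are reachable.** Fix $\sigma\in\mathcal S(k,\delta)$. Condition on the play before phase $\kappa$ and on the words of that phase. We analyze the phase as if it were never stopped. This process is independent of $\vartheta$.

Let $U$ be the set of memories that can occur at the start of a block, and put $n^*=\lceil k/L_\kappa\rceil$. After $n<n^*$ blocks, the memory is determined by the $n$ words played and by player 1's last $k$ actions. After any larger number of blocks, it is determined by the last $n^*$ words and by player 1's last $k$ actions. Therefore
$$|U|\le b^k(1+r+\dots+r^{n^*})\le s_\kappa:=r^{\lceil k/L_\kappa\rceil+1}\,b^k. \tag{4}$$

Draw an edge $u\to u'$ if one of the words leads from $u$ to $u'$ with positive probability. In every mode, each edge has probability at least $\theta_\kappa=\varepsilon\delta^{L_\kappa}/r$, and no other transition is possible. So the $r$ chains obtained by freezing the mode have the same recurrent classes. Choose an anchor $u_E$ in each class $E$.

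From each memory there is a path of length between 1 and $s_\kappa$ to an anchor. Hence each frozen chain reaches an anchor in expected time at most
$$T_\kappa:=s_\kappa\,\theta_\kappa^{-s_\kappa}. \tag{5}$$

Given $\lambda$, the pair (memory, mode) is also a Markov chain. All transitions between modes have positive probability, so its recurrent classes are the sets $E\times\{1,\dots,r\}$. Take the states $(u_E,1)$ as anchors. The chain reaches one of them if the memory follows a path as above and the mode is redrawn as 1 at the last step. The expected time to reach an anchor is thus at most $2^\kappa T_\kappa/\lambda_*$.

Let $y$ be the stationary mean payoff of the class that this chain enters, and put $\Delta_\kappa(N)=\sup_{n\ge N}\|\bar g_n-y\|$.

Let $\kappa_0$ be an integer such that
$$L_\kappa\ge C_1k\quad\text{and}\quad\max_{\kappa'\le\kappa}T_{\kappa'}\le2^{\kappa/2}\qquad\forall\kappa\ge\kappa_0. \tag{6}$$
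We also require that $\kappa_0$ exceed a large constant that depends only on the game and on $F$. Step 5 provides such an integer. By Lemma 5(ii), with $C_2=31/\lambda_*$,
$$\mathbf E\,\Delta_\kappa(16^K)\le C_2\,2^{-K/2}\qquad\text{whenever }K\ge\max\{\kappa,\kappa_0\}. \tag{7}$$

**Step 3: A late phase has a fair chance to last forever.** Let $\kappa\ge\kappa_0$, and suppose that its words satisfy (3). Fix a class $E$. Let $x_l$ be the stationary mean payoff on $E$ when the mode is frozen at $l$, and let $f_l$ be the corresponding function from Lemma 5(i).

In mode $l$, the expected payoff of a block that starts from $u$ is within $\varepsilon$ of $g_l(u)$. By (3) and convexity, $d(x_l,H(q_l))\le2\varepsilon$. Lemma 3 gives $\lambda^E\in\Lambda$ with $d(\sum_l\lambda^E_lx_l,F)\ge4\varepsilon$.

Let $(u,l)$ and $(u',l')$ be consecutive states of the stationary chain on $E\times\{1,\dots,r\}$, and let $y_E$ be its mean payoff. The mode $l$ has law $\lambda$. By Lemma 5(i) and stationarity,
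$$y_E-\sum_l\lambda_lx_l=\mathbf E\big(f_l(u)-f_l(u')\big)=\mathbf E\big(f_{l'}(u')-f_l(u')\big).$$
Since $l'\ne l$ with probability at most $2^{-\kappa}$, the norm of this vector is at most $2^{1-\kappa}T_\kappa\le\varepsilon/2$. So $d(y,F)\ge\frac72\varepsilon$ whenever the memory enters $E$ and $\lambda=\lambda^E$.

With probability at least $1-2^{-\kappa}T_\kappa\ge\frac12$, some anchor $u_E$ is reached before the first redrawing of the mode. For each $E$, the event that $u_E$ is reached in this way is independent of $\lambda$. Together with Lemma 4, this shows that $d(y,F)\ge\frac72\varepsilon$ with probability at least $1/(4|\Lambda|)$.

If in addition $\Delta_\kappa(16^\kappa)<\varepsilon/2$, the phase never ends. By (7) and Markov's inequality, given any earlier play,
$$\mathbf P(\text{phase }\kappa\text{ never ends})\ge\frac1{8|\Lambda|}\qquad\forall\kappa\ge\kappa_0. \tag{8}$$

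**Step 4: A phase is unlikely to end late.** Let $K\ge\kappa_0$ and $\kappa\le K$. We do not assume (3) here. If phase $\kappa$ ends at a block $n>16^K$, then
$$d(\bar g_{n-1},F)>\vartheta\ge d(\bar g_n,F).$$
It follows that $|\vartheta-d(y,F)|\le\Delta_\kappa(16^K)$. The threshold is uniform on an interval of length $\varepsilon$ and is independent of the unstopped process. By (7), this event has probability at most $2C_22^{-K/2}/\varepsilon$.

Take $K=\kappa_0+\lceil C_3\log(2/\eta)\rceil$, where $C_3$ is large and depends only on the game and on $F$. By (8), the probability that all of the first $K$ phases end is at most $\eta/2$. The probability that one of them ends after more than $16^K$ blocks is at most $2KC_22^{-K/2}/\varepsilon\le\eta/2$.

Outside these two events, some phase $\kappa\le K$ never ends, and at most $S=KL_K16^K$ stages precede it. Let $n\ge3S/\varepsilon$. The completed blocks of this phase cover all but at most $2S$ of the first $n$ stages. There are at least $16^K$ of these blocks, so their average payoff is at distance greater than $2\varepsilon$ from $F$. Hence $d(\bar x_n,F)>2\varepsilon-2S/n>\varepsilon$. We have shown that
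$$N_\tau(k,\delta)\le\big\lceil3KL_K16^K/\varepsilon\big\rceil. \tag{9}$$

**Step 5: The word lengths.** For (i), take $L_\kappa=C_1k$ for every $\kappa$. By (4), $s_\kappa=r^2b^k$, and by (5), $\log T_\kappa=O(kb^k\log(1/\delta))$. So (6) holds with $\kappa_0=O(kb^k\log(1/\delta))$, and (9) gives (i).

For (ii), choose an integer $L_0\ge C_1$ with $b\,r^{1/L_0}\le a$, and take $L_\kappa=L_0\lceil\log(\kappa+1)\rceil$. The resulting strategy does not depend on $k$. By (4), $s_\kappa\le r^2a^k$, and by (5),
$$\log T_{\kappa'}=O\big(Q\log(\kappa+1)\big)\qquad\forall\kappa'\le\kappa,$$
with a constant that now depends on $a$ as well. Since $Q\ge2^k$, we have $L_\kappa\ge C_1k$ whenever $\kappa\ge Q$. So (6) holds with $\kappa_0=O(Q\log Q)$, and (9) gives (ii). ∎

### 3.3 Uniformly mixed strategies

This subsection proves Proposition 3. The counter is now written in the actions of both players, and it advances only when player 2 happens to supply the required symbols. In this subsection a *zero* (or a *one*) is an action pair in which player 1's action is 0 (or 1).

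**Proof of Proposition 3:**

**Step 1: A long word.** Let $\ell=\lceil\log(4k)\rceil$. Use headers as in Section 3.1, with the pointer as their only data and with player 2's action equal to 0 throughout. Let $A\le4\ell$ be their length, and put $B=k-2A-2(\ell+2)$.

Let $w^1<\dots<w^D$ list the words in $(I\times J)^B$ that contain neither $\ell$ consecutive zeros nor $\ell$ consecutive ones. The fraction of words omitted is at most $2k2^{-\ell}\le\frac12$. Hence, for large $k$,
$$D\ge\tfrac12(2|J|)^B\ge(2|J|)^k/k^C,$$
where $C$ depends only on $|J|$.

Concatenate the blocks with pointer $\pi_{s-1}$ and body $w^s$, for $s=1,\dots,D$. Append the pair $(1,0)$, followed by $\ell+1$ pairs $(0,0)$. Delete the very first symbol, and call the result $Z=z_1\cdots z_M$. The word $Z$ begins with a zero, contains at least $D+1$ zeros, and contains no $\ell+2$ consecutive ones. It contains $\ell+1$ consecutive zeros only at its end.

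Pad it on the left by setting $z_t=(1,0)$ for $t\le0$, and let
$$V_t=z_{t-k+1}\cdots z_t,\qquad0\le t<M .$$

We claim that the last $k-(\ell+2)$ symbols of $V_t$ determine $t$. If this suffix begins with $\ell+2$ ones, it begins in the padding. Then $t$ is read from the position of its first zero, and $t=0$ if there is none.

Otherwise the last $2A+B$ symbols lie in $Z$. As in Section 3.1, the latest run of $\ell$ zeros determines the position within the block. The block is identified by the previous body if the current header is incomplete, and by the pointer and Lemma 2 if it is complete. The appended symbols before $z_M$ count here as an incomplete header. This proves the claim.

**Step 2: The strategy.** Start from the memory $V_0$, and play as follows.

- If the memory ends with $\ell+1$ zeros, play 0.
- If the memory is $V_t$ and $z_{t+1}$ is a zero, play 0 with probability $\delta$ and 1 otherwise.
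- In all other cases, play 1.

By Step 1 this is a well-defined strategy in $\mathcal S(k,\delta)$. Let $\nu$ be the first stage at which $\ell+1$ consecutive zeros have been played. After stage $\nu$ player 1 always plays 0.

Suppose that $\tau$ plays every action with probability at least $\gamma$. After any history that precedes $\nu$, the word $V_0Z$ is played next with probability at least $(\gamma\delta)^{k+M}$. Hence $\nu<\infty$ almost surely.

**Step 3: The counter has no shortcuts.** We show by induction on $t$ that if the memory is $V_t$ before stage $\nu$, then the last $t$ action pairs were $z_1,\dots,z_t$. For $t=0$ there is nothing to prove.

For $t\ge1$, let $z_s$ be the last zero among $z_1,\dots,z_t$, so that $t-s\le\ell+1$. The initial memory contains no zeros, so the corresponding zero in the memory was actually played. It was played from one of the memories $V_0,\dots,V_{M-1}$. That memory agrees with $V_{s-1}$ in its last $k-(\ell+2)$ symbols, and so, by Step 1, it equals $V_{s-1}$. The induction hypothesis for $s-1$ completes the argument.

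The zero at stage $\nu$ can be played only from $V_{M-1}$. So the last $M$ action pairs up to stage $\nu$ form the word $Z$. Up to stage $\nu$, every zero has conditional probability at most $\delta$. A union bound over the stage at which this copy of $Z$ begins gives
$$\mathbf P(\nu\le\delta^{-D})\le\delta^{-D}\,\delta^{D+1}=\delta .$$

**Step 4: The average comes close to $F$.** Let $\delta\le\varepsilon/4$. By Azuma's inequality, with probability tending to 1 as $\delta\to0$, the number of zeros up to stage $\min\{n,\nu\}$ is at most $\varepsilon n/2$ for all $n\ge1/\delta$. The convergence is uniform in $k$ and $\tau$.

So, for small $\delta$, there is probability greater than $\eta$ that $\delta^{-D}<\nu<\infty$ and that $\bar x_\nu=(x,y)$ with $x\ge1-\varepsilon/2$. If $y\ge\frac14$, then $d(\bar x_\nu,F)\le\varepsilon/2$. If $y<\frac14$, then $\bar x_{2\nu}=(x/2,y/2)$ is within $\varepsilon/4$ of $F$. Therefore $N_\tau(k,\delta)>\delta^{-D}$. ∎
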